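# Independence of Current Exchange Arcs and a Cost Scaling Algorithm for Bisubmodular Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the push/relabel framework of Fujishige and Zhang for submodular flows, every vertex keeps a pointer to one exchange arc. We ask how these current arcs interact, and show that arcs with different heads do not interact at all: the amounts that can be pushed simultaneously form a direct sum of polymatroids, one for each head. Under a signed version of the pointer condition, the same holds for bisubmodular polyhedra. Exchange arcs can therefore be kept in dynamic trees, and flow can be sent along two paths at once.

This gives a combinatorial algorithm for the bisubmodular flow problem, in which the boundary of a flow in a bidirected graph must lie in the polyhedron of a finite-valued bisubmodular function. Suppose that one point of the polyhedron is given and that an oracle returns an exchange capacity in time $h$. For a network with $n$ vertices, no parallel arcs, finite real capacities and integer costs bounded by $\Gamma$, we find a feasible flow in $O(n^3h\log n)$ time and an optimal flow in $O(n^3h\log n\log(n\Gamma))$ time. For integer data the flow can be made half-integral. Even for ordinary submodular flows, the best published cost scaling bound known to us in this oracle model is $O(n^4h\log\Gamma)$.

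## 1. Introduction

In this paper we study the pointers $\nu(i)$ in the push/relabel framework of S. Fujishige and X. Zhang [10] for the submodular flow problem of J. Edmonds and R. Giles [6]. In general, a push on one exchange arc can raise or lower the capacities of many others. Lemma 6.1 of [10] shows that pushes on the arcs selected by the pointers never make admissible an arc that a pointer has passed. What do such pushes do to the capacities of the *other selected arcs*? We show that a push affects only the selected arcs with the same head, and affects them through a polymatroid (Theorem 4.2).

We apply this to bisubmodular flows. They include submodular flows, fractional bidirected flows and the intersection of two bisubmodular polyhedra, and they arise in H. Hirai's work on node-capacitated multiflows [14, 15]. The algorithms of [14, 16] pass to a submodular flow on a doubled vertex set. This needs a submodular extension of the bisubmodular function, which does not always exist [14, Section 2.2]. For a general function the ellipsoid method applies, and feasibility can be decided by bisubmodular function minimization [8, 20]. We know of no published algorithm that finds the flow by exchanges. Ours takes $O(n^3h\log n\log(n\Gamma))$ time when there are no parallel arcs (Theorem 7.3).

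For submodular flows, [10] states a bound of $O(n^3mC)$ pushes per scaling phase, where $m$ is the number of arcs and $C$ bounds the capacities. The best published bounds known to us with an exchange capacity oracle are $O(n^4h\min\{\log\Gamma,n^2\log n\})$ [17] and $O(n^4h\min\{\log C,n^2\log n\})$ [7]. Up to logarithms, we save a factor $n$ over the cost scaling term while solving a more general problem. Our feasibility bound is within a factor $\log n$ of the $O(n^3h)$ bound for the submodular case [9]. The cutting plane bound of [19] is of a different kind, since it uses function evaluations and depends on the size of the capacities.

We use several known ideas. Scanning exchange arcs in order goes back to P. Schönsleben [21] and to E. L. Lawler and C. U. Martel [18]. Refinement by blocking flows in an acyclic admissible graph is due to A. V. Goldberg and R. E. Tarjan [13]. Rounded costs and half steps of the potential are familiar from matching [11], and pairs of paths starting in the middle of a skew-symmetric acyclic graph appear in [12]. Dynamic trees are due to D. D. Sleator and R. E. Tarjan [22].

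## 2. Definitions and Preliminaries

Let $V$ be a set of $n\ge2$ vertices, and let $W=\{v,\bar v\mid v\in V\}$ be the set of *signed vertices*, with $\bar{\bar v}=v$. For $x\in\mathbf R^V$ put $x(\bar v)=-x(v)$. Let $\chi_v$ be the unit vector of $v\in V$, and put $\chi_{\bar v}=-\chi_v$.

A *root* is a vector $\chi_v-\chi_u$ with distinct $u,v\in W$. The case $u=\bar v$ gives $2\chi_v$, so every root has $\ell_1$-norm $2$. A sum of vectors is *conformal* if no two terms have opposite signs in any coordinate. A direction $d$ is *feasible* at a point $x$ of a polytope if $x+\delta d$ lies in the polytope for some $\delta>0$.

A real-valued function $f$ on the pairs of disjoint subsets of $V$, with $f(\emptyset,\emptyset)=0$, is *bisubmodular* if
$$f(X,Y)+f(X',Y')\ge f(X\cap X',Y\cap Y')+f\big((X\cup X')-(Y\cup Y'),\,(Y\cup Y')-(X\cup X')\big).$$
Its polyhedron is
$$P=\{x\in\mathbf R^V\mid x(X)-x(Y)\le f(X,Y)\ \text{for all disjoint } X,Y\subseteq V\}.$$
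We use the following known facts [1, 3, 4]: $P$ is a nonempty polytope, its edges are parallel to roots, and its vertices are integral if $f$ is. Every bounded base polyhedron has this form.

We allow a given partition of $V$ into *parts* $V_i$ such that $P$ is a direct product over the parts. Put $\kappa=\sum_i|V_i|^2$. The trivial partition gives $\kappa=n^2$. An *exchange arc* is a pair $a=(u,v)$ of distinct signed vertices from one part. Its root is $r_a=\chi_v-\chi_u$, and its *exchange capacity* at $z\in P$ is
$$\tilde c(z,a)=\max\{\alpha\mid z+\alpha r_a\in P\}.$$
We assume that one point of $P$ is given and that $\tilde c$ is computed in time $h\ge1$. Arithmetic operations take unit time.

The first lemma is a standard consequence of the edge property.

**Lemma 2.1:** *For $x,y\in P$, the vector $y-x$ is a conformal sum of positive multiples of roots of exchange arcs, each feasible at $x$.*

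Proof: We may treat each part separately. The cone of feasible directions at a point of a polytope is generated by edge directions. Write $y-x=\sum\mu_jr_j$ with feasible roots $r_j$, with $\mu_j>0$ and with $\sum\mu_j$ minimum. If two of the roots have opposite signs in a coordinate, their sum is zero or a feasible root. Substituting it would decrease $\sum\mu_j$. □

**Lemma 2.2:** *Let the coordinates of a polytope $Q$ be partitioned into classes. Suppose that for all $x,y\in Q$, the vector $y-x$ is a conformal sum of directions feasible at $x$, each supported in one class. Then $Q$ is the direct product of its projections to the classes.*

Proof: Fix $x,y\in Q$ and a class. Among the points of $Q$ that agree with $x$ outside the class, take one nearest to $y$ in the $\ell_1$-norm. If it differed from $y$ on the class, the hypothesis would give a nearer one. □

**Lemma 2.3:** *Let $z$ and $z'$ maximize $\langle q,\cdot\rangle$ and $\langle q',\cdot\rangle$ over $P$, respectively. Let $\xi\in\mathbf R^V$ be such that $\langle\xi,r\rangle>0$ implies $\langle q'-q,r\rangle>0$ for every root $r$. Then $\langle\xi,z\rangle\le\langle\xi,z'\rangle$.*

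Proof: Put $q_t=q+t(q'-q)$. Choose $0=t_0<\dots<t_k=1$ and points $y_i\in P$ such that $y_i$ maximizes $q_t$ for all $t\in[t_{i-1},t_i]$.

Let $x$ maximize $q_{t_{i-1}}$, and decompose $x-y_i$ by Lemma 2.1. Every root $r$ that occurs satisfies $\langle q_{t_{i-1}},r\rangle=0$ and $\langle q_{t_i},r\rangle\le0$. Hence $\langle q'-q,r\rangle\le0$ and $\langle\xi,r\rangle\le0$, so that $\langle\xi,x\rangle\le\langle\xi,y_i\rangle$. Symmetrically, $\langle\xi,x\rangle\ge\langle\xi,y_i\rangle$ if $x$ maximizes $q_{t_i}$. Thus $\xi$ is nondecreasing along $z,y_1,\dots,y_k,z'$. □

Next we carry out the greedy algorithm of [4] by exchanges. To *saturate* a root is to move along it as far as $P$ allows.

**Lemma 2.4:** *For any $p\in\mathbf R^V$, a maximizer of $\langle p,\cdot\rangle$ over $P$ can be found in $O(\kappa h)$ time.*

Proof: Sign and order the vertices of a part so that $p(w_1)\ge\dots\ge p(w_k)\ge0$. In stage $i=1,\dots,k$, first saturate $2\chi_{w_i}$. Then saturate, once each, the roots $\chi_{w_i}+\chi_w$ with $w\in\{w_j,\bar w_j\mid j>i\}$.

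We claim that a saturated root $r$ stays infeasible during its stage. Suppose that it is saturated at $x$ and feasible at a later point $y$. Put $d=y+\delta r-x$ for a small $\delta>0$, and define $D(d)=d(w_i)-\sum_{j>i}|d(w_j)|$. The function $D$ is additive on conformal sums. Among the roots supported on $w_i,\dots,w_k$, it is positive for $2\chi_{w_i}$, zero for the other roots of the stage, and negative for the rest.

If $r=2\chi_{w_i}$, then $D(d)>0$, and Lemma 2.1 shows that $r$ is feasible at $x$. This is a contradiction, so $2\chi_{w_i}$ stays infeasible. Now let $r=\chi_{w_i}+\chi_w$. Then $D(d)\ge0$, so the decomposition of $d$ at $x$ uses only roots of the stage, and $D(d)=0$. The equality excludes cancellation among the moves that make up $d$. Hence $d(w)>0$, and the decomposition must use $r$, again a contradiction.

By Lemma 2.1, stage $i$ maximizes the coordinate $w_i$ with the earlier ones fixed. So at the final point, the first nonzero coordinate of every feasible root $r$ in the part is negative, and $\langle p,r\rangle\le0$. This point is optimal by Lemma 2.1. □

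## 3. The Bisubmodular Flow Problem and Approximate Optimality

A *bidirected graph* on $V$ has a set $A$ of $m$ arcs, each with a tail $\partial^+a$ and a different head $\partial^-a$ in $W$. The *boundary* of $\varphi\in\mathbf R^A$ is $\partial\varphi=\sum_a\varphi(a)(\chi_{\partial^+a}-\chi_{\partial^-a})$. Let $\underline c\le\bar c$ be finite real capacities, and let $\gamma$ be integer costs with $|\gamma(a)|\le\Gamma$, where $\Gamma\ge1$. The *bisubmodular flow problem* is
$$\text{Minimize}\ \sum_{a\in A}\gamma(a)\varphi(a)\quad\text{subject to}\quad\underline c\le\varphi\le\bar c,\quad\partial\varphi\in P.$$
It is the submodular flow problem when $P$ is a base polyhedron and all arc ends lie in $V$. Put $M=m+\kappa$.

A *pseudoflow* is a pair $(\varphi,z)$ with $\underline c\le\varphi\le\bar c$ and $z\in P$. Its *excess* is $e=z-\partial\varphi$. We identify a feasible flow $\varphi$ with $(\varphi,\partial\varphi)$. The *auxiliary network* on $W$ has the following arcs:

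- for each $a\in A$ from $u$ to $v$, a forward arc $(u,v)$ of length $\gamma(a)$ and capacity $\bar c(a)-\varphi(a)$;
- for the same $a$, a backward arc $(v,u)$ of length $-\gamma(a)$ and capacity $\varphi(a)-\underline c(a)$;
- every exchange arc $a$, with length $0$ and capacity $\tilde c(z,a)$.

Each arc $(u,v)$ also has a *mate* $(\bar v,\bar u)$, which is another name for the same operation. An arc and its mate have the same root $r_a=\chi_v-\chi_u$, the same length $\ell(a)$ and the same capacity. A *push* of $\alpha$ on an arc of the three kinds raises $\varphi(a)$ by $\alpha$, lowers it by $\alpha$, or adds $\alpha r_a$ to $z$, respectively. In each case it adds $\alpha r_a$ to $e$.

An arc is *residual* if its capacity is positive. For a potential $p\in\mathbf R^V$, its *reduced length* is $\ell(a)-\langle p,r_a\rangle$.

**Definition 3.1:** A pseudoflow is *$\varepsilon$-optimal* with respect to $p$ if every residual arc has reduced length at least $-\varepsilon$. A point $z\in P$ is $\varepsilon$-optimal if this holds for its residual exchange arcs. An arc is *tight* if its reduced length is exactly $-\varepsilon$, and *admissible* if it is tight and residual.

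Fix $p$ and $\varepsilon>0$, and put
$$G_z(y)=\tfrac\varepsilon2\|y-z\|_1-\langle p,y-z\rangle.$$
The next two lemmas correspond to Lemmas 6.8 and 4.4 of [10].

**Lemma 3.2:** *For $z\in P$ the following are equivalent:*

(a) *$z$ is $\varepsilon$-optimal;*

(b) *$G_z\ge0$ on $P$;*

(c) *$z$ maximizes $\langle q,\cdot\rangle$ over $P$ for some $q$ with $\|q-p\|_\infty\le\varepsilon/2$.*

Proof: Lemma 2.1 gives (a)⇒(b). Since $G_z(y)=\max\{\langle q,z-y\rangle\mid\|q-p\|_\infty\le\varepsilon/2\}$, the minimax theorem gives (b)⇒(c). Under (c), every feasible root satisfies $\langle p,r\rangle\le\langle q,r\rangle+\varepsilon\le\varepsilon$. □

**Lemma 3.3:** *Let $z$ be $\varepsilon$-optimal and $y\in P$.*

(i) *If $y-z$ is a nonnegative combination of roots of tight exchange arcs, then this sum is conformal and $G_z(y)=0$.*

(ii) *If $G_z(y)=0$, then $y$ is $\varepsilon$-optimal, and $y-z$ is a conformal nonnegative combination of roots of exchange arcs admissible at $z$.*

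Proof: (i) If the coefficients sum to $\mu$, then $\langle p,y-z\rangle=\varepsilon\mu\ge\frac\varepsilon2\|y-z\|_1$. Lemma 3.2 forces equality.

(ii) The triangle inequality gives $G_y(x)\ge G_z(x)-G_z(y)\ge0$ for $x\in P$. In the decomposition of $y-z$ by Lemma 2.1, every root has $\langle p,r\rangle\le\varepsilon$, and $G_z(y)=0$ forces equality. □

**Lemma 3.4:** *A feasible flow that is $\varepsilon$-optimal with $\varepsilon<1/(2n)$ is optimal.*

Proof: A simple residual cycle has at most $2n$ arcs and integer length, so its length is nonnegative. Hence some $\pi:W\to\mathbf R$ satisfies $\ell(a)+\pi(u)-\pi(v)\ge0$ for all residual arcs $a=(u,v)$. Put $p^*(v)=(\pi(v)-\pi(\bar v))/2$. Averaging the inequalities for an arc and its mate gives $\ell(a)\ge\langle p^*,r_a\rangle$. By Lemma 2.1, $\partial\varphi$ maximizes $p^*$ over $P$.

Any feasible $\varphi'$ arises from $\varphi$ by pushes on residual forward and backward arcs. Its cost therefore exceeds that of $\varphi$ by at least $\langle p^*,\partial\varphi-\partial\varphi'\rangle\ge0$. □

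## 4. The Independence of Current Arcs

Admissible exchange arcs can interact strongly. For a large $C$, consider the base polyhedron on $V=\{u_1,u_2,v_1,v_2\}$ given by
$$x(V)=0,\qquad|x(v_1)+x(u_2)|\le1,\qquad\|x\|_\infty\le C,$$
with $p(u_i)=0$ and $p(v_i)=\varepsilon$. At $z=0$ the arcs $(u_1,v_1)$ and $(u_2,v_2)$ are admissible and have capacity $1$ each, yet $C$ can be pushed on both together. We show that the pointer condition excludes such behavior.

**Definition 4.1:** A *ranking* is a function $\omega:W\to\mathbf R$ that takes each nonnegative value at most once. It need not satisfy $\omega(\bar v)=-\omega(v)$. A point $z\in P$ is *regular* for $\omega$ if it is $\varepsilon$-optimal and
$$\omega(v)+\omega(\bar u)\ge0\quad\text{for every admissible exchange arc }(u,v).$$
A tight exchange arc $(u,v)$ is *current* if $\omega(v)=-\omega(\bar u)\ge0$.

In the setting of [10], take $\omega(v_j)=j$ and $\omega(\bar v_j)=-\nu(j)$. The displayed condition is then the pointer condition of [10, Lemma 6.1] for exchange arcs, and the current arcs are the tight arcs $(v_i,v_{\nu(i)})$.

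Let $J$ be the set of current arcs, and let $J_v$ consist of those with head $v$. Define
$$z(\lambda)=z+\sum_{a\in J}\lambda_ar_a,\qquad\Lambda=\{\lambda\in\mathbf R_+^J\mid z(\lambda)\in P\}.$$
Recall from [5] that a *polymatroid* is a nonempty compact down-closed set of nonnegative vectors in which all maximal vectors below any given nonnegative vector have the same coordinate sum. It is described by inequalities $\lambda(I)\le\rho(I)$ with a submodular rank function $\rho$.

**Theorem 4.2:** *Let $z$ be regular for a ranking $\omega$.*

(i) *For every $\lambda\in\Lambda$, the point $z(\lambda)$ is regular for $\omega$.*

(ii) *$\Lambda=\prod_v\Lambda_v$, where each $\Lambda_v$ is a polymatroid on $J_v$.*

Proof: Put $\Omega(d)=\sum_{w\in W}\omega(w)\max\{d(w),0\}$. This function is additive on conformal sums, and $\Omega(\chi_v-\chi_u)=\omega(v)+\omega(\bar u)$. By Lemma 3.3 and regularity,
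$$y\in P,\ G_z(y)=0\ \Longrightarrow\ \Omega(y-z)\ge0.\tag{4.1}$$
Both $G_z(y)$ and $\Omega(y-z)$ vanish when $y=z(\lambda)$ with $\lambda\in\Lambda$.

(i) The point $z(\lambda)$ is $\varepsilon$-optimal by Lemma 3.3. Let $a$ be an exchange arc admissible there, and put $y=z(\lambda)+\delta r_a\in P$. Lemma 3.3(i) and (4.1) give $\delta\,\Omega(r_a)=\Omega(y-z)\ge0$.

(ii) Let $J^+$ be the set of arcs that are positive in some vector of $\Lambda$. By convexity, one vector is positive on all of $J^+$. By Lemma 3.3(i), the set
$$H=\{\bar u,v\mid(u,v)\in J^+\}$$
contains no pair $w,\bar w$. Thus $\|\cdot\|_1$ and $\Omega$ are linear on the cone $K$ generated by $\{\chi_w\mid w\in H\}$.

A current arc is determined by its tail. For $a=(u,v)\in J^+$, the coordinate $\bar u$ of $z(\lambda)-z$ equals $\lambda_a$, or $2\lambda_a$ if $v=\bar u$. In particular, $\Lambda$ is a polytope.

Take $\lambda,\lambda'\in\Lambda$ and put $y=z(\lambda)$, $y'=z(\lambda')$. Write $y'-y=\sum\mu_js_j$ as in Lemma 2.1. For small $\delta>0$, each point $y+\delta s_j$ lies in $P$ and coordinatewise between $y$ and $y'$, hence in $z+K$. On $z+K$ the function $G_z$ is affine. It vanishes at $y$ and $y'$ and is nonnegative at every $y+\delta s_j$, so it vanishes at all these points. By (4.1), the same argument now gives $\Omega(y+\delta s_j-z)=0$.

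The root $s_j$ is supported on $H$, so there are two cases.

- $s_j=\pm(\chi_w+\chi_{w'})$ with $w,w'\in H$ and $\omega(w)=-\omega(w')\ge0$. Then $w'=\bar u$ for some $a=(u,v)\in J^+$. Since $\omega$ is a ranking, $w=v$. Thus $s_j=\pm r_a$.
- $s_j=\chi_w-\chi_{w'}$ with distinct $w,w'\in H$ and $\omega(w)=\omega(w')$. This common value must be negative. So $\bar w$ and $\bar w'$ are the tails of arcs $a,a'\in J^+$ with the same head, and $s_j=r_a-r_{a'}$.

Reading off the coordinates $\bar u$, we obtain the following property.

(E) *The vector $\lambda'-\lambda$ is a conformal sum of directions feasible at $\lambda$. Each is a positive multiple of $\pm\chi_a$, or of $\chi_a-\chi_{a'}$ with $a$ and $a'$ having the same head.*

By (E) and Lemma 2.2, $\Lambda$ is a product over the heads. Taking $\lambda'=0$ in (E), we see that any positive coordinate of any vector in $\Lambda$ can be decreased alone. Since $\Lambda$ is compact and convex, it is down-closed.

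Finally, suppose that $\lambda'$ has a larger coordinate sum than $\lambda$. Then (E) gives an arc $a$ with $\lambda_a<\lambda'_a$ such that $\chi_a$ is feasible at $\lambda$. Hence $\lambda$ is not maximal below any common upper bound of $\lambda$ and $\lambda'$. So $\Lambda$ and its factors are polymatroids. □

**Corollary 4.3:** *Let $z$ be regular.*

(i) *The capacities at $z(\lambda)$ of the arcs of $J_v$, singly or jointly, depend only on the restriction of $\lambda$ to $J_v$.*

(ii) *Amounts $\alpha,\alpha'\ge0$ can be pushed together on two distinct arcs $a,a'\in J_v$ if and only if*
$$\alpha\le\tilde c(z,a),\qquad\alpha'\le\tilde c(z,a'),\qquad\alpha+\alpha'\le\tilde c(z,a)+\tilde c\big(z+\tilde c(z,a)r_a,\,a'\big).\qquad□$$

For base polyhedra, Theorem 4.2(i) is contained in [10, Lemma 6.1]. In that case the classical no-shortcut lemma [10, Lemma 2.2] also shows that arcs with distinct heads can be used simultaneously. We need the exact description in Theorem 4.2(ii): a capacity that has been computed once stays correct whatever is pushed at the other heads.

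## 5. A Cost Scaling Framework

Pushes of size $\min\{\text{excess},\text{capacity}\}$ do not suffice in bidirected graphs. For example, they keep the flow integral in the fractional perfect matching problem on a triangle, whose only solution is $1/2$ on every edge. We therefore push along two paths at once. We also relabel all vertices together, by half steps.

**Algorithm Bisubmodular Flow**
**Input:** The network and a point $z\in P$.
**Output:** An optimal flow, or the statement that no feasible flow exists.
**Step 0:** Put $p\leftarrow0$. Let $\varepsilon$ be the least power of two with $\varepsilon\ge\Gamma$.
**Step 1:** Perform Refine. If $e\ne0$ afterwards, stop: the problem is infeasible.
**Step 2:** If $\varepsilon<1/(2n)$, output $\varphi$. Otherwise halve $\varepsilon$ and go to Step 1.
(End)

Within Refine, lengths are defined from the rounded costs $\gamma_\varepsilon(a)=\varepsilon\lfloor\gamma(a)/\varepsilon\rfloor$. A *list* $(v_1,\dots,v_n)$ contains one signed copy of each vertex. It is *sorted* if every admissible arc goes from left to right in
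$$\bar v_n,\dots,\bar v_1,v_1,\dots,v_n.$$

**Procedure Refine**
**Step 0:** Replace $z$ by a maximizer of $p$ over $P$. For each $a\in A$, put $\varphi(a)\leftarrow\bar c(a)$ if its forward arc has negative reduced length, and $\varphi(a)\leftarrow\underline c(a)$ otherwise. Choose any list.
**Step 1:** Perform Sweep $8n+1$ times.
(End)

**Procedure Sweep**
**Input:** An $\varepsilon$-optimal pseudoflow for which all reduced lengths are multiples of $\varepsilon$, and a sorted list.

**Step 0:** Declare all indices $1,\dots,n$ *live*. Put the tight arcs $(v_i,v_j)$ with $j>i$ in a queue $Q(v_i)$, and the tight arcs $(\bar v_i,v_j)$ with $j\ge i$ in a queue $Q(\bar v_i)$. Order each queue by increasing $j$. Among arcs with the same head, the exchange arc comes last.

**Step 1:** While a live index exists, let $i$ be the least one, put $u=v_i$, and do the following.

(1-1) Start a path at $u$. If $e(u)\le0$, start a second path at $\bar u$. Extend each path along the first arcs of the queues until it reaches a vertex with negative excess or an empty queue. A path may have no arcs.

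(1-2) If a path ends at a vertex $w$ with $e(w)\ge0$, *retire* one such $w$. Its index ceases to be live, and all arcs incident with $w$ or $\bar w$ are removed from the queues.

(1-3) Otherwise, push a common amount $\alpha\ge0$ along the one or two paths, so that an arc on both receives $2\alpha$. Take the largest $\alpha$ for which the result is a pseudoflow and no excess passes through zero. If some arc of the paths then has capacity zero, remove one such arc from its queue.

**Step 2:** Let $w_1,\dots,w_n$ be the retired vertices in order of retirement. Put $p\leftarrow p-\frac\varepsilon2\sum_k\chi_{w_k}$, and take $(\bar w_1,\dots,\bar w_n)$ as the new list.
(End)

In (1-3), a single path ending at $t$ changes $e$ by $\alpha(\chi_t-\chi_u)$, where $e(t)<0<e(u)$. Two paths ending at $t$ and $t'$ change it by $\alpha(\chi_t+\chi_{t'})$, because $\chi_u+\chi_{\bar u}=0$. Hence every excess moves monotonically toward zero.

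We shall show that during Step 1 every admissible arc has the following property.

$(*)$ *The arc or its mate either lies in a queue, or enters a retired vertex $w_k$ from a vertex outside $\{w_l,\bar w_l\mid l<k\}$.*

Let $\nu(w)$ be the index of the head of the first arc of $Q(w)$, or $n+1$ if $Q(w)$ is empty. At any moment of Step 1, define a ranking by
$$\begin{aligned}
&\omega(w_k)=-\omega(\bar w_k)=2n+2-k&&\text{for retired }w_k,\\
&\omega(\bar v_j)=-\nu(v_j)&&\text{for live }j,\\
&\omega(v_j)=j&&\text{for live }j>i,\\
&\omega(u)=0\ \text{ if }\nu(\bar u)=i,&&\omega(u)=-\nu(\bar u)\ \text{ otherwise.}
\end{aligned}\tag{5.1}$$

**Lemma 5.1:** *A tight exchange arc $a$ satisfies $(*)$ if and only if $\Omega(r_a)\ge0$ for the ranking* (5.1). *An exchange arc that is first in $Q(\bar u)$ or in some $Q(v_j)$ is current.*

Proof: Write $r_a=\chi_w+\chi_{w'}$, so that $\Omega(r_a)=\omega(w)+\omega(w')$. Suppose first that an index of $a$ is not live. Take the least $k$ such that $w_k$ or $\bar w_k$ is among $w,w'$. Both conditions then say that it is $w_k$ which occurs.

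Now let both indices be live. Arcs with live ends leave a queue only from its front, and the exchange arc is last among arcs with the same head. So a tight exchange arc $(s,v_j)$ with live ends lies in $Q(s)$ exactly when $j\ge\nu(s)$. Also, $Q(\bar v_l)$ has lost no arc with live ends if $l>i$. There are four cases.

- $r_a=\chi_{v_j}+\chi_{\bar v_l}$. Both conditions say $j\ge\nu(v_l)$. For $j=i$ both fail, since $\omega(u)\le0$ and $\nu(v_l)>i$.
- $r_a=\chi_{\bar v_j}+\chi_{\bar v_l}$. Both conditions fail.
- $r_a=\chi_{v_j}+\chi_{v_l}$ with $j,l>i$. Both conditions hold.
- $r_a=\chi_u+\chi_{v_j}$ with $j\ge i$. Both conditions say $j\ge\nu(\bar u)$.

The last assertion follows directly from (5.1). □

**Lemma 5.2:** *Throughout Step 1 of Sweep, the pseudoflow is $\varepsilon$-optimal and every admissible arc satisfies $(*)$.*

Proof: This holds initially because the list is sorted.

Consider a push in (1-3). For exchange arcs, the assertion is preserved by Lemma 5.1 and Theorem 4.2(i). A push on a forward or backward arc increases only the capacity of its reverse, whose reduced length is $+\varepsilon$. Removing an arc of capacity zero also preserves the assertion.

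Finally, let $w$ be retired, so that $Q(w)$ is empty. No queued arc enters $\bar w$. If $w=v_j$, this is because all queued arcs have heads in the list. If $w=\bar u$, it is because a queued arc entering $u$ could lie only in $Q(\bar u)$. Thus every removed arc enters $w$ or leaves $\bar w$. It had live ends, so it or its mate satisfies the second alternative of $(*)$. □

**Lemma 5.3:** *Step 1 of Sweep has $O(M)$ iterations.*

Proof: There are $n$ retirements and $O(M)$ queued arcs. By Theorem 4.2, the capacity constraints on $\alpha$ in (1-3) are upper bounds on sums of amounts pushed on arcs of the paths. If one of them is attained, an arc of the paths has capacity zero afterwards, and an arc is removed. Otherwise a nonzero excess becomes zero, which happens at most $n$ times. □

**Lemma 5.4:** *The output of Sweep satisfies its input conditions. The potential of every signed vertex that still has positive excess is lowered by $\varepsilon/2$.*

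Proof: Let $S=\{w_1,\dots,w_n\}$ and $\bar S=W-S$. At the end of Step 1 all queues are empty. By $(*)$, no admissible arc goes from $S$ to $\bar S$, and an admissible arc $(w_l,w_k)$ has $k<l$.

Step 2 lowers the reduced lengths from $S$ to $\bar S$ by $\varepsilon$, raises those from $\bar S$ to $S$ by $\varepsilon$, and changes no others. The residual arcs from $S$ to $\bar S$ had nonnegative reduced lengths, so $\varepsilon$-optimality is kept. Afterwards no admissible arc goes from $\bar S$ to $S$. Hence all admissible arcs go from left to right in $w_n,\dots,w_1,\bar w_1,\dots,\bar w_n$.

Every vertex of $S$ has nonnegative excess. So if $e(w)>0$, then $\bar w\notin S$, which means that $w\in S$. □

Each call of Refine starts with $p\in\varepsilon\mathbf Z^V$, because the previous call moved $p$ in steps of half its own parameter. After Step 0 of Refine, no residual arc has negative reduced length. The input conditions of the first Sweep therefore hold.

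## 6. The Number of Relabeling Operations

The bound on relabelings in [10] depends on the capacities. A gap argument, of the kind used for ordinary and submodular flows [13, 17], gives a bound that does not.

**Lemma 6.1:** *Let $p'$ be the potential at the start of Refine. If some feasible flow $\varphi'$ is $3\varepsilon$-optimal with respect to $p'$ and $\gamma_\varepsilon$, then Refine ends with $e=0$.*

Proof: Suppose that $e\ne0$ after $k=8n+1$ sweeps, and put $d=p'-p$. By Lemma 5.4 and the monotonicity of the excesses, $d(w)=k\varepsilon/2$ whenever $e(w)>0$. Hence the interval $(0,k\varepsilon/2)$ contains an open interval of length greater than $4\varepsilon$ that avoids the $n$ numbers $|d(v)|$. Let $\theta$ be its midpoint. Put $\xi(v)=\operatorname{sign}d(v)$ if $|d(v)|>\theta$, and $\xi(v)=0$ otherwise. Then $\langle\xi,e\rangle=\|e\|_1>0$, and for every root $r$,
$$\langle\xi,r\rangle>0\ \Longrightarrow\ \langle d,r\rangle>4\varepsilon.\tag{6.1}$$

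By Lemma 3.2, $z$ and $\partial\varphi'$ maximize vectors $q$ and $q'$ with $\|q-p\|_\infty\le\varepsilon/2$ and $\|q'-p'\|_\infty\le3\varepsilon/2$. Thus $\langle q'-q,r\rangle\ge\langle d,r\rangle-4\varepsilon$. Lemma 2.3 and (6.1) give $\langle\xi,z\rangle\le\langle\xi,\partial\varphi'\rangle$.

The flow $\varphi'$ arises from $\varphi$ by pushes on residual forward and backward arcs $a$ whose reverses are residual for $\varphi'$. For such an arc,
$$\ell(a)-\langle p,r_a\rangle\ge-\varepsilon,\qquad-\ell(a)+\langle p',r_a\rangle\ge-3\varepsilon.$$
So $\langle d,r_a\rangle\ge-4\varepsilon$, and (6.1) applied to $-r_a$ gives $\langle\xi,r_a\rangle\ge0$. Since $\partial\varphi-\partial\varphi'$ is a nonnegative combination of these roots, $\langle\xi,\partial\varphi'\rangle\le\langle\xi,\partial\varphi\rangle$. Together the two inequalities give $\langle\xi,e\rangle\le0$, a contradiction. □

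**Theorem 6.2:** *Algorithm Bisubmodular Flow is correct and calls Refine $O(\log(n\Gamma))$ times. The first call finds a feasible flow if one exists.*

Proof: In the first call, $p'=0$ and $|\gamma_\varepsilon|\le\varepsilon$, so every feasible flow satisfies the hypothesis of Lemma 6.1. In a later call, the previous output is $2\varepsilon$-optimal for $\gamma_{2\varepsilon}$. Since $|\gamma_\varepsilon-\gamma_{2\varepsilon}|\le\varepsilon$, it satisfies that hypothesis too. In the last call $\gamma_\varepsilon=\gamma$, and Lemma 3.4 applies. □

## 7. A Refinement by Dynamic Trees

A direct implementation of (1-3) calls the oracle for every exchange arc on the paths. We reduce this to $O(\log n)$ amortized calls.

We use the following form of the result of [22]. The arcs of a rooted forest on $O(n)$ vertices are divided into *solid* and *dashed* ones, with at most one solid arc entering each vertex. Every solid arc has a real *key*. To *expose* a vertex is to make its path to the top of its tree solid, and all other arcs entering that path dashed. On an exposed path one can find the last vertex, the arc entering a given vertex and an arc of minimum key, and one can subtract a number from all keys. One can also link trees, cut arcs and find the first common vertex of two paths. Starting from isolated vertices, any $k$ of these operations take $O(k\log n)$ time and make $O(k\log n)$ conversions between solid and dashed.

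Our forest consists of the first arcs of the queues $Q(w)$, where $w$ is $\bar u$ or a live $v_j$, and $e(w)\ge0$. The paths of (1-1) are paths of this forest. We keep $e$ explicitly, but postpone the pushes on solid arcs. The true pseudoflow $(\varphi,z)$ is obtained from a *stored* pseudoflow $(\varphi^\circ,z^\circ)$ by pushing a nonnegative *pending amount* on each solid arc. The rules are as follows.

- To push along a path, expose its first vertex and subtract the amount from all its keys. The pending amount of a solid arc is the decrease of its key since it became solid.
- When an arc becomes dashed, push its pending amount in the stored pseudoflow. An arc is made dashed before it is cut.
- When an arc becomes solid, first make any other solid arc with the same head dashed. Then set its key to its capacity in the stored pseudoflow.

Each conversion takes at most one oracle call.

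**Lemma 7.1:** *At all times, $z^\circ$ lies in $P$ and is regular for the ranking* (5.1), *and the key of every solid arc is its true capacity.*

Proof: The assertion on keys is clear for forward and backward arcs. Solid exchange arcs are current by Lemma 5.1. By induction, we may thus apply Theorem 4.2 at $z^\circ$, and $z=z^\circ(\lambda)$ for the vector $\lambda$ of pending amounts.

When a pending amount is pushed, $z^\circ$ stays in $P$ because $\Lambda$ is down-closed. It stays regular by Theorem 4.2(i).

When an arc with head $v$ becomes solid, $\lambda$ vanishes on $J_v$. By Corollary 4.3(i), its stored and true capacities are equal.

The arcs of an exposed path have distinct heads, and no other solid arc shares a head with them. By Corollary 4.3(i), a push of $\alpha$ along the path lowers their capacities by exactly $\alpha$ and leaves those of the other solid arcs unchanged. Two paths can be treated one after the other, again because $\Lambda$ is down-closed.

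It remains to consider changes of the queues. By Lemma 5.1, we must check that the exchange arcs admissible at $z^\circ$ still satisfy $(*)$. An arc removed in (1-3) is solid with true capacity zero. Once it is dashed, nothing is pending at its head, so its stored capacity is also zero. For a retirement, the argument of Lemma 5.2 applies to $z^\circ$ unchanged. □

**Lemma 7.2:** *Procedure Sweep takes $O(Mh\log n)$ time.*

Proof: The queues are built by a bucket sort and maintained as linked lists in $O(M)$ total time. Each queued arc enters and leaves the forest at most once. By Lemma 5.3, it suffices to carry out (1-3) with $O(1)$ tree operations and $O(1)$ further oracle calls.

By Theorem 4.2, if there is one path, or two disjoint paths, then $\alpha$ is the least of their keys and the absolute excesses that are being reduced.

Suppose instead that the two paths first meet at $v$. They coincide from $v$ to a common end $t$. The additional constraints bound $2\alpha$ by three quantities:

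- $-e(t)$;
- the least key between $v$ and $t$;
- the joint capacity in Corollary 4.3(ii), if the paths enter $v$ by two exchange arcs.

After exposing $v$, we read off the second quantity. Nothing is then pending at $v$, so two oracle calls starting from $z^\circ$ give the third. After the push, exposing the paths again reveals an arc of key zero if there is one. □

Lemmas 2.4 and 7.2 and Theorem 6.2 now give the main result.

**Theorem 7.3:** *Suppose that a point of $P$ and an exchange capacity oracle are given. For finite real capacities and integer costs bounded by $\Gamma$, a feasible bisubmodular flow can be found, or infeasibility detected, in $O(n(m+\kappa)h\log n)$ time. An optimal flow can be found in*
$$O\big(n(m+\kappa)\,h\log n\,\log(n\Gamma)\big)$$
*time. If $m=O(n^2)$, these bounds are $O(n^3h\log n)$ and $O(n^3h\log n\log(n\Gamma))$.* □

If the parts have bounded size and $h=O(1)$, the second bound is $O(n(m+n)\log n\log(n\Gamma))$. This matches cost scaling with Sleator–Tarjan blocking flows for ordinary networks [13].

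## 8. Half-Integral Optimal Flows

Repeated halving in (1-3) may produce denominators larger than two. We remove them by moving to smaller faces. We use the known fact that a nonsingular integer matrix whose columns have $\ell_1$-norm at most $2$ has a half-integral inverse (see [2]).

**Theorem 8.1:** *If $f$, $\underline c$ and $\bar c$ are integer-valued, an optimal flow can be converted into a half-integral optimal flow in $O(n(m+\kappa)h)$ time. For the submodular flow problem the resulting flow is integral.*

Proof: Let $F$ be the smallest face of $P$ containing $z=\partial\varphi$, and let $L$ be the linear space parallel to $F$. When Lemma 2.1 is applied to two points of $F$, it uses only roots in $L$. So $L$ is spanned by the roots of exchange arcs that are feasible at $z$ in both directions, and these are found in $O(\kappa h)$ time.

Call the connected components of $V$ formed by their supports *blocks*. By Lemma 2.2, $F$ is a product over the blocks. On a block $B$, these roots span either $\mathbf R^B$ or the hyperplane orthogonal to some $\sigma_B\in\{\pm1\}^B$.

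Form a matrix $N$ with a row for each block of the second kind and a column for each arc $a$ with nonintegral flow. Its entries are $\langle\sigma_B,\chi_{\partial^+a}-\chi_{\partial^-a}\rangle$. Every column has $\ell_1$-norm at most $2$, so $N$ is the incidence matrix of a bidirected graph in which an arc may have fewer than two ends.

Suppose that the columns are dependent. A spanning forest search on at most $n+1$ columns finds, in $O(n)$ time, a vector $\psi\ne0$ of minimal support with $N\psi=0$. Then $\partial\psi\in L$. Both $\psi$ and $-\psi$ are feasible directions, so $\psi$ has cost zero. We move along $\psi$ until an arc flow becomes integral or $z$ reaches the relative boundary of $F$.

To compute this step, let $\psi$ have $k$ arcs. Their columns have rank $k-1$, so at least $k-1$ rows are nonzero on them. Each such row has at least two nonzero entries. Since there are only $2k$ arc ends, no block contains more than four.

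As $F$ is a product, the step length can be found separately for each block, in a slice of $P$ with at most four free coordinates. Lemma 2.1 holds for this slice. So the procedure of Lemma 2.4, run for all signed orders of these coordinates, lists its vertices with $O(1)$ oracle calls. A move therefore takes $O(nh)$ time. There are at most $m+n$ moves, and the blocks are recomputed at most $n$ times.

At the end the columns of $N$ are independent. Each $\langle\sigma_B,z\rangle$ is an integer, because it is constant on $F$ and $F$ has an integral vertex. The remaining nonintegral flow values thus solve a system with matrix $N$ and integer right-hand side, and they are half-integral. For submodular flows, $N$ is the incidence matrix of a directed graph, so they are integral. □
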